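# Robust Learning Equilibrium When Failures Never Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which finite games have a learning equilibrium when each player's actions pass forever through an arbitrary noisy channel that the others do not know. If players have private action costs and observe their own payoffs, one exists if and only if the game has no *feedback loop*. The costs may be arbitrarily small, provided no player has exactly two actions. The same condition is necessary and sufficient without failures, when costs are drawn i.i.d. from unrestricted private distributions. With known payoffs and publicly observed executed actions, a two-player game whose interaction ranks are at least three has a learning equilibrium if and only if interests are common or one player can only transfer payoff. All the equilibria we construct are robust.

## 1 INTRODUCTION

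An agent who is handed a learning algorithm need not run it. Brafman & Tennenholtz (2004) therefore proposed that learning algorithms should be best responses to one another in every game the agents might be facing. Such a profile is a *learning equilibrium*. Ashlagi, Monderer, & Tennenholtz (2006) asked in addition that it survive mistakes of the agents and failures of the monitoring system, and studied this *robust* notion in first-price auctions. In their model all failures end after finitely many stages.

This leaves open which games admit such algorithms, and what happens when failures do not end. A failure that persists changes the strategic problem, because a healthy agent can pretend to suffer from it. We show that once such failures are allowed, the existence question has a sharp answer in terms of the payoff table.

Earlier work on existence is of two kinds. The first allows arbitrary strategies. Koren (1992) and Brafman & Tennenholtz (2004) give examples of non-existence, and the latter prove existence when all actions and payoffs are observed and in common-interest games. For finitely many states, Hörner & Lovo (2009) and Hörner, Lovo, & Tomala (2011) describe ex post equilibrium payoffs by systems of incentive and rationality constraints. They also study the information structures for which these systems are solvable for all payoffs. We fix a natural information structure and determine the payoffs for which an equilibrium exists.

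The second kind restricts the algorithms. Nisan, Schapira, Valiant, & Zohar (2011) give conditions under which best-response dynamics are in equilibrium, and Brown, Schneider, & Vodrahalli (2023) treat no-swap-regret algorithms. Closest to us, Schipper (2015) shows that uncoupled rules which converge to a stage equilibrium in all games cannot themselves be in equilibrium. He obtains positive results for one-round dominance-solvable games and for common-interest games. Our negative results assume neither convergence nor a regret bound. They allow threats, alternation between outcomes, cheap talk between stages, and mediators.

Our results fall into two parts.

The first part deals with any number of players, each having private costs for his own actions. A *feedback loop* is a chain of players in which each changes the incentives of the next, and the last changes the payoff of the first. Without such a loop, one simple algorithm that uses only the player's own payoffs is a robust learning equilibrium. With such a loop there is no $\varepsilon$-learning equilibrium for small $\varepsilon$, however well the executed actions are monitored. This holds for arbitrarily small costs if no player has exactly two actions. It also holds without failures, when costs are drawn afresh at each stage, as in Harsanyi (1973) and Fudenberg & Kreps (1993), from unrestricted private distributions.

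The second part deals with commonly known payoffs, so that only the failures are unknown. Consider two-player games that satisfy a rank condition, which is generic when each player has at least four actions. When executed actions are public, exactly two families of such games have a learning equilibrium. One is the common-interest games. The other, which strictly contains the zero-sum games, consists of the games in which one player can only move payoff between the two. The negative half extends to any number of players. It covers the first-price auction of Ashlagi, Monderer, & Tennenholtz (2006) with at least six bids, even when all valuations are public.

The negative results use severe failures or very large costs, and their $\varepsilon$ depends on the game. Their starting point, that a player may imitate a committed type, comes from the theory of reputation (Fudenberg & Levine (1989)) and is also used by Schipper (2015).

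## 2 REPEATED GAMES WITH PERSISTENT FAILURES

### 2.1 Types, Channels and Monitoring

Let $N=\{1,\dots,n\}$ be the players, $X_i$ the finite action set of player $i$, and $X=\prod_i X_i$. The *base game* is given by functions $u_i:X\to\mathbb R$, which we extend multilinearly to $\prod_i\mathbb R^{X_i}$. Let $D_i\subseteq\mathbb R^{X_i}$ be the space of vectors whose coordinates sum to zero.

A *type* of player $i$ is a pair $(F_i,Q_i)$. Here $F_i$ is a finitely supported distribution over cost vectors $\theta_i\in\mathbb R^{X_i}$, and $Q_i:X_i\to\Delta(X_i)$ is a *channel*. The distributions $Q_i(a)$ are its *rows*. A *state* $\omega$ is a profile of types, and each player initially knows only his own type. Stage $t$ proceeds as follows, with all draws made independently.

1. Each player $i$ privately observes a cost vector $\theta_i(t)$ drawn from $F_i$.
2. The players simultaneously choose *intended* actions $a_i(t)$, possibly at random.
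3. The *executed* action $x_i(t)$ is drawn from $Q_i(a_i(t))$. Player $i$ earns $u_i(x(t))-\theta_i(t)(x_i(t))$.
4. Player $i$ observes $x_i(t)$ and a signal from the monitoring device.

A *monitoring device* is any rule, possibly random and history dependent, that produces the signals from the executed profiles and from messages that the players may send it in step 4. It has no other access to types, costs or intended actions. It *reveals own payoffs* if the signal of each player $i$ determines $u_i(x(t))$. It *reveals executed actions* if each signal determines $x(t)$.

We use three sets of states.

- $\Omega^{\rm all}$ contains all states.
- $\Omega^\delta$, for $\delta\ge0$, contains the states in which each $F_i$ is concentrated on one vector in $[-\delta,\delta]^{X_i}$. The channels are arbitrary. In $\Omega^0$ the payoffs are commonly known.
- $\Omega^{\rm iid}$ contains the states in which every intended action is executed. The distributions $F_i$ are arbitrary.

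### 2.2 Robust Learning Equilibrium

For a strategy profile $f$, let $U_i(\omega,f)$ be the lower limit, as $T\to\infty$, of the expected average payoff of $i$ in the first $T$ stages. The profile is an *$\varepsilon$-learning equilibrium* on a set of states $\Omega$ if

$$U_i(\omega,f)\ge U_i(\omega,g_i,f_{-i})-\varepsilon$$

for every $\omega\in\Omega$, every player $i$ and every strategy $g_i$. When $\varepsilon=0$ it is a *learning equilibrium*.

We call $f$ *robust* if, for every $T$, it remains a learning equilibrium when the strategies and the monitoring device are replaced by arbitrary ones during the first $T$ stages. This is the $F$-robustness of Ashlagi, Monderer, & Tennenholtz (2006), with all finite failure patterns allowed. The channels, in contrast, operate forever.

### 2.3 Imitation

**Observation 2.1** *Let $\omega,\omega'\in\Omega^\delta$ differ only in the type of player $i$. Suppose every row of his channel at $\omega'$ is a row of his channel at $\omega$. Then at $\omega$ he has a deviation from $f$ under which the executed actions have the same law as under $f$ at $\omega'$.*

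Indeed, he runs $f_i$ as if he had the other type, and replaces each action it chooses by one of his own with the same row. The device cannot tell the difference. We say that he *imitates* the other type.

Given two distinct distributions $\mu_i^0,\mu_i^1\in\Delta(X_i)$, call a channel *free* if its set of rows is $\{\mu_i^0,\mu_i^1\}$, and *stuck at $z$* if all its rows equal $\mu_i^z$. Write $y_i(t)=z$ if the row used at stage $t$ is $\mu_i^z$. A free type can imitate both stuck types and any other free type.

**Example 2.2** *Two players choose between actions 0 and 1. The payoffs are $(1,\frac12)$ if both choose 0, $(\frac12,1)$ if both choose 1, and $(0,0)$ otherwise. Consider an $\varepsilon$-learning equilibrium on $\Omega^0$. If player 1 is stuck at 0, a faultless player 2 must choose 0 with frequency at least $1-2\varepsilon$. Hence, when both are faultless, imitation shows that player 1 gets at least $1-3\varepsilon$. By symmetry so does player 2. The payoffs sum to at most $\frac32$, so $\varepsilon\ge\frac1{12}$.*

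In the negative proofs we fix a finite set of states and an $\varepsilon$-learning equilibrium $f$ on it. Constants in $O(\cdot)$ depend only on the base game and these states. A condition on $y$ holds *nearly always* at $\omega$ if, under $f$, the upper limit of the expected frequency of stages violating it is $O(\varepsilon)$.

**Observation 2.3** *Let $w_i(y)$ be the expected stage payoff of $i$ given $y$. Suppose that at $\omega$ we have $y\in A$ nearly always, and that some deviation gives $i$ at least $\max_A w_i-O(\varepsilon)$. Then nearly always $y$ maximizes $w_i$ over $A$.*

This holds because $A$ is finite, so each other point of $A$ falls short of the maximum by a fixed amount. Since $U_i$ is a lower limit, the resulting bound on the frequency applies at all large horizons.

## 3 LEARNING EQUILIBRIUM WITH PRIVATE COSTS

Let $i\ne j$. Player $i$ *affects* $j$, written $i\Rightarrow j$, if $u_j$ depends on $x_i$. Player $i$ *influences* $j$, written $i\to j$, if for some $a,b\in X_j$ the difference $u_j(a,x_{-j})-u_j(b,x_{-j})$ depends on $x_i$. Clearly $i\to j$ implies $i\Rightarrow j$. A *feedback loop* is a sequence of $k\ge2$ distinct players with

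$$i_1\to i_2\to\cdots\to i_k\Rightarrow i_1 .$$

For example, firms along a river, each affected only by those upstream, have no feedback loop, although each must learn what those upstream are doing. A prisoner's dilemma with additive payoffs has none, since nobody influences anybody. A two-player zero-sum or common-interest game has one as soon as either player influences the other.

We prove the following three theorems. The algorithm in the first is defined below.

**Theorem 3.1** *Suppose the base game has no feedback loop and the device reveals own payoffs. Then the profile in which everyone uses the Score algorithm is a robust learning equilibrium on $\Omega^{\rm all}$.*

**Theorem 3.2** *Suppose the base game has a feedback loop. Let $\delta>0$, and assume $\delta>\max_x|u_i(x)|$ for every player $i$ with exactly two actions. Then there are $\varepsilon>0$ and a finite subset of $\Omega^\delta$ on which no $\varepsilon$-learning equilibrium exists, for any monitoring device.*

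**Theorem 3.3** *Suppose the base game has a feedback loop. Then there are $\varepsilon>0$ and a finite subset of $\Omega^{\rm iid}$ on which no $\varepsilon$-learning equilibrium exists, for any monitoring device.*

Together they give the characterization.

**Corollary 3.4** *Let the device reveal own payoffs. Let $\Omega$ be $\Omega^{\rm all}$, $\Omega^{\rm iid}$, or $\Omega^\delta$ with $\delta$ as in Theorem 3.2. The following are equivalent: (i) for every $\varepsilon>0$ there is an $\varepsilon$-learning equilibrium on $\Omega$; (ii) there is a robust learning equilibrium on $\Omega$; (iii) the base game has no feedback loop.*

The algorithm uses the importance-weighted estimates of Auer, Cesa-Bianchi, Freund, & Schapire (2002). It needs no knowledge of the base game beyond the player's own action set.

**The Score Algorithm:**

Fix an order on $X_i$. Let $p_s$ be the distribution over intended actions that the algorithm prescribes at stage $s$. Put $S_0=0$ and

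$$S_t(a)=\frac1t\sum_{s\le t}\frac{\mathbf 1\{a_i(s)=a\}}{p_s(a)}\,u_i(x(s)).$$

- The *greedy action* at stage $t$ is the first $a$ for which $S_{t-1}(a)-\theta_i(t)\cdot Q_i(a)$ is within $1/\log(t+1)$ of its maximum over $X_i$.
- With probability $t^{-1/4}$ explore, by intending a uniformly random action. Otherwise intend the greedy action.

The tolerance keeps estimation errors, which a deviator might be able to steer, from deciding between equally good actions.

**Proof of Theorem 3.1:** Fix a state and put $v_j(a)=u_j(Q_1(a_1),\dots,Q_n(a_n))$. Call $l$ a *parent* of $j$ if $l\to j$. Since $Q_j(a)-Q_j(b)\in D_j$, the difference $v_j(a,\cdot)-v_j(b,\cdot)$ depends only on the actions of the parents of $j$.

A cycle of influences would be a feedback loop, so the influence graph is acyclic. We may therefore define maps $\sigma_j:\operatorname{supp}F_j\to X_j$ recursively. Let $\nu_l$ be the law of $\sigma_l(\theta_l)$, and let $\sigma_j(\theta)$ be the first maximizer of

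$$v_j(a,\nu_{-j})-\theta\cdot Q_j(a).$$

The set of maximizers depends on $\nu_l$ only for parents $l$.

**Claim 1:** Let $P$ be a set of players that contains the parents of its members. Suppose that after some stage $T$ the device works properly and the members of $P$ follow the algorithm. Then, whatever the other players do, almost surely the greedy action of each $j\in P$ is $\sigma_j(\theta_j(t))$ for all large $t$.

*Proof of Claim 1:* We use induction along the influence graph. For $s>T$ the variables

$$\frac{\mathbf 1\{a_j(s)=a\}}{p_s(a)}\,u_j(x(s))-v_j(a,a_{-j}(s))$$

are martingale differences of size $O(s^{1/4})$. By Azuma's inequality, their sum up to $t$ exceeds $t^{4/5}$ in absolute value with probability at most $2\exp(-ct^{1/10})$, for some $c>0$. By the Borel–Cantelli lemma, almost surely

$$S_t(a)=\frac1t\sum_{s\le t}v_j(a,a_{-j}(s))+O(t^{-1/5}).$$

The first $T$ stages contribute only $O(1/t)$ here.

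Almost surely each parent $l$ explores $O(t^{4/5})$ times by stage $t$. By induction he therefore intends $\sigma_l(\theta_l(s))$ at all but $O(t^{4/5})$ of these stages. The cost vectors are i.i.d., so Hoeffding's inequality gives, almost surely,

$$S_t(a)-S_t(b)=v_j(a,\nu_{-j})-v_j(b,\nu_{-j})+O(t^{-1/5}).$$

The tolerance tends to zero more slowly than this error, and $F_j$ has finite support. Hence eventually the actions within the tolerance are exactly the true maximizers. □

Now allow an arbitrary initial phase. If everyone follows the algorithm afterwards, Claim 1 with $P=N$ shows that the expected stage payoff of $i$ converges to

$$W_i=\mathbb E\max_a\,[\,v_i(a,\nu_{-i})-\theta_i\cdot Q_i(a)\,].$$

Suppose instead that $i$ deviates. Let $P$ consist of the players other than $i$ who cannot be reached from $i$ by a path of influences. Claim 1 applies to $P$. Since there is no feedback loop, everyone who affects $i$ belongs to $P$.

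With probability tending to one, each $j\in P$ intends $\sigma_j(\theta_j(t))$ at stage $t$. The variables $\sigma_j(\theta_j(t))$ are independent of one another and of $(\theta_i(t),a_i(t))$. So the expected stage payoff of $i$ is at most $W_i+o(1)$. □

The proof also shows that play converges to $\sigma$, which is a Bayesian equilibrium of the stage game at the true state.

We turn to the converse. We first use channels to cut out a binary game along the loop, and then show that its incentive constraints are inconsistent.

**Proof of Theorem 3.2:** Take a shortest feedback loop and name it $1\to2\to\cdots\to k\Rightarrow1$. Minimality has two consequences for players in the loop.

- (a) If $j\Rightarrow i$ and $i<j$, then $i=1$ and $j=k$. Otherwise $i\to\cdots\to j\Rightarrow i$ is a shorter loop.
- (b) If $i\to j$ and $j\ge2$, then $i=j-1$. The case $i>j$ is excluded by (a), and $i<j-1$ gives a shortcut.

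*Step 1: The binary game.* For a profile $\mu$ of mixed actions and vectors $d_j\in D_j$, $j\le k$, define

$$\alpha=u_1(d_k,\mu_{-k}),\qquad \gamma_j=u_j(d_{j-1},d_j,\mu_{-\{j-1,j\}})\quad(2\le j\le k).$$

By the definition of a loop, none of these polynomials in $(\mu,d)$ vanishes identically.

Consider the pairs $(\mu,d)$ in which $\mu$ has full support and

$$|u_j(d_j,\mu_{-j})|<\delta\|d_j\|_1\qquad(j\le k).\tag{1}$$

They form an open set, and it is nonempty. If $j$ has at least three actions, some nonzero $d_j$ makes the left side zero. If he has two, every nonzero $d_j$ works, by the assumption on $\delta$.

Choose $(\mu,d)$ in this set with $\alpha,\gamma_2,\dots,\gamma_k$ all nonzero. By changing the signs of $d_k,d_{k-1},\dots,d_1$ in turn, make them all positive. By (1), as $\theta_j$ ranges over $[-\delta,\delta]^{X_j}$, the *slope*

$$s_j=u_j(d_j,\mu_{-j})-\theta_j\cdot d_j$$

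takes every value in some neighborhood of zero.

For small $\eta>0$, give each player $j\le k$ the rows $\mu_j^0=\mu_j$ and $\mu_j^1=\mu_j+\eta d_j$. Every other player $l$ has zero costs and all his rows equal to $\mu_l$.

By (a), the expected payoff of player 1 is a constant plus

$$\eta s_1y_1+\eta\alpha y_k+\eta^2\gamma_1y_1y_k,$$

for some number $\gamma_1$ that does not depend on $\eta$. Choose $\theta_1$ so that $s_1=-c\alpha$, where $0<c\le\frac13$. Take $\eta$ so small that $\beta=\eta\gamma_1/\alpha$ satisfies $|\beta|\le c/2$.

For $j\ge2$, by (b), raising $y_j$ from 0 to 1 adds $\eta s_j+\eta^2\gamma_jy_{j-1}$ to the payoff of $j$. By (a), his payoff does not depend on $y_{j+1},\dots,y_k$. Choose $\theta_j$ so that $s_j=\eta\gamma_j\kappa_j$, where $\kappa_j=-\frac12$. For player $k$ choose also a second cost vector, with $\kappa_k=\frac18$. All these choices are possible for small $\eta$.

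After dropping constants and dividing by $\eta\alpha$ and $\eta^2\gamma_j$ respectively, the payoffs become

$$
\begin{aligned}
w_1(y)&=y_k-y_1(c-\beta y_k),\\
w_j(y)&=y_j(y_{j-1}+\kappa_j)+h_j(y_1,\dots,y_{j-1})\qquad(2\le j\le k).
\end{aligned}\tag{2}
$$

The function $h_k$ is the same for both values of $\kappa_k$. We need three properties of $w_1$:

- $w_1\le y_k$;
- its maximum is 1, attained only when $(y_1,y_k)=(0,1)$;
- it is at least $\frac12$ when $(y_1,y_k)=(1,1)$.

Each player in the loop may be free, stuck at 0, or stuck at 1. Player $k$ has two free types, *high* with $\kappa_k=\frac18$ and *low* with $\kappa_k=-\frac12$. Stuck types have zero costs. Our finite set of states consists of all profiles of these types. Suppose $f$ is an $\varepsilon$-learning equilibrium on it. Call $2,\dots,k-1$ the *middle* players; there are none if $k=2$.

*Step 2: The middle players copy player 1.*

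**Claim 2:** Fix $z\in\{0,1\}$ and the types of players 1 and $k$. Let $\mathcal S$ be the set of states with these types in which each middle player is free or stuck at $z$. If $y_1=z$ nearly always at every state of $\mathcal S$, then $y_1=\dots=y_{k-1}=z$ nearly always at every state of $\mathcal S$.

*Proof of Claim 2:* Suppose the conclusion holds for $y_1,\dots,y_{j-1}$ throughout $\mathcal S$, where $j<k$. If $j$ is stuck at a given state, there is nothing to prove. If he is free, he can imitate the type stuck at $z$. The imitated state also lies in $\mathcal S$, so his predecessors still play $z$ nearly always. By (2), $z$ is his unique best reply to them. Observation 2.3 gives $y_j=z$ nearly always. □

**Claim 3:** Let player 1 be stuck at $z$, and let each middle player be free or stuck at $z$. Let $k$ be free with $z+\kappa_k>0$. Then $y_k=1$ nearly always.

*Proof of Claim 3:* By Claim 2, the predecessors of $k$ play $z$ nearly always, both at this state and at the state in which $k$ is stuck at 1. His unique best reply to them is 1, and he secures its payoff by imitation. Apply Observation 2.3. □

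Let $\omega^+$ and $\omega^-$ be the states in which all players of the loop are free and $k$ is high or low, respectively. Put $h=h_k(0,\dots,0)$.

*Step 3: The payoff of the high type.* Consider any state in which player 1 is free, $k$ is high, and each middle player is free or stuck at 0. By Claim 3, player 1 gets $1-O(\varepsilon)$ by imitating the type stuck at 0. Hence $(y_1,y_k)=(0,1)$ nearly always at each such state. Claim 2 now shows that at $\omega^+$ we have $y=(0,\dots,0,1)$ nearly always. Thus the payoff of $k$ at $\omega^+$ is at most

$$h+\tfrac18+O(\varepsilon).\tag{3}$$

*Step 4: Two lower bounds at $\omega^-$.* Whenever $k$ is stuck at 0 and player 1 is free, the latter has the unique best reply 0, so $y_1=0$ nearly always. By Claim 2, at $\omega^-$ player $k$ can therefore get $h-O(\varepsilon)$ by imitating the type stuck at 0. So his equilibrium payoff at $\omega^-$ is at least $h-O(\varepsilon)$.

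By Claim 3, at $\omega^-$ player 1 can get $\frac12-O(\varepsilon)$ by imitating the type stuck at 1. Since $w_1\le y_k$, the lower limit of the expected average of $y_k$ at $\omega^-$ is at least $\frac12-O(\varepsilon)$.

*Step 5: A profitable deviation.* At $\omega^+$, let the high type imitate the low type. At each stage he earns what the low type would earn, plus $\frac58y_k$. By Step 4 his long-run payoff is at least

$$h+\tfrac5{16}-O(\varepsilon).$$

For small $\varepsilon$, this and (3) contradict the equilibrium condition. □

We now replace failures by large costs. Some care is needed, because a player can take a very costly action on rare occasions, and an equilibrium might require him to do so.

**Proof of Theorem 3.3:** Take a shortest loop as before. We first show that the vectors $d_j$ can be chosen in the form $e_{a_j}-e_{b_j}$, where $e_a$ is the unit vector of action $a$.

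Choose the pairs in the order $j=k,\dots,2$. On $X_j$ consider two equivalence relations.

- $a\sim b$ if the choice $d_j=e_a-e_b$ makes $\alpha$ (when $j=k$) or $\gamma_{j+1}$ (when $j<k$) vanish for all $\mu$.
- $a\approx b$ if $u_j(a,\cdot)-u_j(b,\cdot)$ does not depend on $x_{j-1}$.

The first has at least two classes, by $k\Rightarrow1$ or by the previous choice. The second has at least two classes since $j-1\to j$.

Some pair is inequivalent under both. Indeed, take $a\not\sim b$. If $a\approx b$, take $a'\not\approx a$; then also $a'\not\approx b$, and $a'$ is $\sim$-inequivalent to $a$ or to $b$. Let $(a_j,b_j)$ be such a pair. For $j=1$ only the first relation is needed.

Now choose a full-support $\mu$ at which $\alpha,\gamma_2,\dots,\gamma_k$ are nonzero. Costs are unrestricted, so (1) is unnecessary. The rest of Step 1 gives a finite set of states with payoffs (2).

We replace each of these types by a faultless type, using a large number $M$. At each stage the new type draws a *permitted set* of actions. His cost vector is the old one, plus a penalty on every action outside the permitted set.

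- For a type all of whose rows equal $\nu$, the permitted set is $\{x\}$ with probability $\nu(x)$. The penalty is $M^2$.
- For a free type, the permitted set is $\{a_j,b_j\}$ with probability $\eta$, and $\{x\}$ with probability $\mu_j(x)-\eta\mathbf 1\{x=b_j\}$. The penalty is $M$.

Suppose $f$ is an $\varepsilon$-learning equilibrium on the resulting states, with $\varepsilon\le1$. A player who never pays a penalty secures a payoff bounded independently of $M$. So the upper limit of the expected frequency of penalties is $O(M^{-2})$ for the first kind of type and $O(M^{-1})$ for the second. Here and below the constants do not depend on $M$.

Regard all private coin flips as made in advance. For a free player $j$, put $y_j(t)=1$ if he would choose $a_j$ at stage $t$ upon drawing $\{a_j,b_j\}$, and $y_j(t)=0$ otherwise. For a player stuck at $z$, put $y_j(t)=z$.

The vector $y(t)$ is determined before the permitted sets of stage $t$ are drawn. Together with these sets it singles out one permitted action for each player. Given $y(t)$, those actions have exactly the law produced by the channels of Step 1, and they are the actions taken unless someone pays a penalty. Hence long-run payoffs before penalties are given by (2), up to $O(1/M)$.

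We check that Steps 2–5 hold with $\varepsilon+1/M$ in place of $\varepsilon$. They use three kinds of estimate.

1. *Lower bounds from imitating a stuck type.* A free type imitates one by treating the set $\{a_j,b_j\}$ as $\{a_j\}$ or as $\{b_j\}$. He pays a penalty only when the imitated type would. This costs him $M\cdot O(M^{-2})=O(1/M)$.
2. *Upper bounds on equilibrium payoffs in terms of $y$.* These are used in Observation 2.3, in (3), and through $w_1\le y_k$. They remain valid because penalties only lower payoffs.
3. *The comparison in Step 5.* The high and low types have the same distribution of permitted sets and the same penalty. So the imitator pays exactly the penalties of the low type, and these are already included in the bound of Step 4.

For large $M$ and small $\varepsilon$ we reach the same contradiction. □

## 4 LEARNING EQUILIBRIUM WITH KNOWN PAYOFFS

We now consider $\Omega^0$, where only the channels are unknown. A two-player game has *common interests* if $u_1-\lambda u_2$ is constant for some $\lambda>0$. It is a *transfer game* if, for some $\lambda>0$, the sum $u_1+\lambda u_2$ does not depend on the action of one of the players. In a transfer game one player may change the total, while the other affects only its division.

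The *interaction rank* of $u_i$ is the rank of the bilinear form $u_i$ on $D_1\times D_2$. A *section* of an $n$-player game is a two-player game obtained by fixing the actions of all but two players and restricting these two to subsets of their actions.

**Theorem 4.1** *Let the base game be a two-player game with common interests or a transfer game, and let the device reveal executed actions. Then there is a robust learning equilibrium on $\Omega^0$.*

**Theorem 4.2** *Suppose some section of the base game has both interaction ranks at least 3, does not have common interests, and is not a transfer game. Then there are $\varepsilon>0$ and three states of $\Omega^0$ on which no $\varepsilon$-learning equilibrium exists, for any monitoring device.*

For two-player games with interaction ranks at least 3 and public executed actions, these theorems give a complete characterization. Each such game has a feedback loop. So by Theorem 3.2, even the two surviving families lose their equilibria under arbitrarily small private costs.

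The proof of Theorem 4.1 uses target payoffs that a player cannot raise by hiding some of his abilities. This is the monotonicity in actions of Kalai & Kalai (2013). The targets are enforced by review periods, as in Radner (1985).

**Proof of Theorem 4.1:** After rescaling payoffs and renaming players, either $u_1=u_2$ or $u_1+u_2$ depends only on $x_1$.

For a pair of channels $Q$, let $u^Q(a_1,a_2)=u(Q_1(a_1),Q_2(a_2))$. Let $m_i(Q)$ be the minmax value of $i$ in this game. For $\tau\ge0$ define

$$V_2^\tau(Q)=\max\{u_2^Q(\pi):\ \pi\in\Delta(X),\ u_1^Q(\pi)\ge m_1(Q)-\tau\}.\tag{4}$$

Put $V_2=V_2^0$. Put $V_1(Q)=\max u_1^Q$ under common interests, and $V_1(Q)=m_1(Q)$ in a transfer game. We record four facts.

1. $V_2^\tau(Q)\to V_2(Q)$ as $\tau\to0$, by compactness.
2. $V_i(Q)\ge m_i(Q)$. For $i=2$, take $\pi$ to be a Nash equilibrium of $u^Q$.
3. Every maximizer $\pi$ in (4) satisfies $V_1(Q)-\tau\le u_1^Q(\pi)\le V_1(Q)$. This is clear under common interests. In a transfer game, suppose $u_1^Q(\pi)>m_1(Q)$. Move $\pi$ slightly toward the product of its first marginal with player 2's minmax strategy against player 1. The total payoff is unchanged and $u_1^Q$ falls, so $u_2^Q$ rises. This contradicts optimality.
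4. Replacing $Q_1$ by a channel whose rows are mixtures of its rows does not increase $V_1$. Doing the same to $Q_2$ does not increase $V_2^\tau$. The first statement is immediate. For the second, the set of feasible payoffs shrinks and $m_1$ does not decrease.

*The algorithm.* Let $K=\max_i|X_i|$. Time is divided into blocks. Block $\ell$ consists of $K+\ell$ periods of $\ell^4$ stages each, and uses $\tau=\ell^{-1/2}$. Each block ignores everything observed before it.

- In the first $K$ periods, each player intends each of his actions throughout one designated period. Let $\hat Q_i(a)$ be the empirical distribution of his executed actions in the period designated for $a$.
- Both players select, by a fixed rule, a maximizer $\pi$ in (4) for $\hat Q$. In each remaining period they follow a fixed schedule of intended profiles whose frequencies are within $O(\ell^{-4})$ of $\pi$. Call $u_i^{\hat Q}(\pi)$ the *promise* to $i$.
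- If the average payoff of $i$ in one of these periods exceeds his promise by more than $\tau$, his opponent $j$ punishes him for the rest of the block.

To punish, $j$ runs exponential weights over his intended actions $b$, with losses $u_i(x_i(t),Q_j(b))$. For any bounded loss sequence of length $L$, the total loss of the mixed actions chosen by this rule exceeds that of any fixed mixed action by at most $O(\sqrt L)$ (Cesa-Bianchi & Lugosi (2006), Chapter 2). Compare with the minmax strategy of $j$ in $u^Q$. It follows that a punishment of $L$ stages gives $i$ an expected total of at most $Lm_i(Q)+O(\sqrt L)$, although $j$ does not know $Q_i$.

*Estimates.* By Azuma's inequality, under any strategies, the following holds with probability $1-o(1)$ in all periods of block $\ell$. Each player's empirical distribution of executed actions is within $1/\ell$ of the average of the rows he used. Also, average payoffs are within $1/\ell$ of the average of $u^Q(a(t))$.

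Suppose $\hat Q$ is within $1/\ell$ of a pair $Q'$. Then payoffs, $m_1$ and $V_1$ differ by $O(1/\ell)=o(\tau)$. So for large $\ell$,

$$V_2(Q')-O(1/\ell)\le V_2^\tau(\hat Q)\le V_2^{2\tau}(Q')+O(1/\ell).\tag{5}$$

*Both players comply.* With probability $1-o(1)$, the estimate $\hat Q$ is within $1/\ell$ of $Q$, and every scheduled period yields the promises up to $O(1/\ell)$. No punishment then starts. By (5) and facts 1 and 3, the expected average payoff of $i$ in the block tends to $V_i(Q)$.

*Player $i$ deviates.* With probability $1-o(1)$, the estimate $\hat Q$ is within $1/\ell$ of a pair $Q'=(Q_i',Q_j)$ in which the rows of $Q_i'$ are mixtures of the rows of $Q_i$. By facts 3 and 4 and by (5), his promise is then at most $V_1(Q)+o(1)$ if $i=1$, and at most $V_2^{2\tau}(Q)+o(1)$ if $i=2$. In both cases it is at most $V_i(Q)+o(1)$.

Apart from $K+1$ periods, each period either gives him at most his promise plus $\tau$ or belongs to the punishment. By fact 2, his expected average payoff in the block is at most $V_i(Q)+o(1)$.

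These bounds are uniform in the history before the block, and each block is a vanishing fraction of the time elapsed. They apply to every block that starts after the initial failures end. Hence the profile is a robust learning equilibrium. □

**Proof of Theorem 4.2:** Let all other players be stuck at their fixed actions, and work inside the section. Call $(\mu_1,\mu_2,d_1,d_2)$, with $\mu_i$ of full support and $d_i\in D_i$, an *obstruction* if

$$u_2(\mu_1,d_2)=0,\qquad u_1(\mu_1,d_2)>0,\qquad u_2(d_1,d_2)>0,\tag{6}$$

$$u_1(d_1,\mu_2)<0,\qquad u_2(d_1,\mu_2)<0.\tag{7}$$

**Claim 4:** If there is an obstruction, the conclusion of the theorem holds.

*Proof of Claim 4:* Use the rows

$$\mu_1^0=\mu_1-\eta^2d_1,\quad\mu_1^1=\mu_1+\eta^2d_1,\qquad\mu_2^0=\mu_2,\quad\mu_2^1=\mu_2+\eta d_2 .$$

For small $\eta$ the resulting binary game $w$ has the following properties. By (6), the unique best reply of player 2 is $y_2=y_1$. By (7), both players strictly prefer $y_1=0$, whatever $y_2$ is. Therefore $(0,0)$ is the unique maximizer of $w_2$. Finally,

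$$w_1(1,1)-w_1(0,0)=\eta\,u_1(\mu_1,d_2)+O(\eta^2)>0 .$$

Consider an $\varepsilon$-learning equilibrium on three states: both players are free; only player 2 is stuck, at 0; only player 1 is stuck, at 1. In the last two the free player must nearly always play his best reply, so the play is $(0,0)$ and $(1,1)$ respectively.

When both are free, player 2 secures $w_2(0,0)-O(\varepsilon)$ by imitation. By Observation 2.3 the play is then $(0,0)$ nearly always. But player 1 secures $w_1(1,1)-O(\varepsilon)$ by imitation, a contradiction for small $\varepsilon$. □

It remains to find an obstruction, possibly after exchanging the players. Consider two conditions.

- $P_2$: for every full-support $\mu_1$, the functionals $u_1(\mu_1,\cdot)$ and $u_2(\mu_1,\cdot)$ on $D_2$ are linearly dependent.
- $O_1$: no full-support $\mu_2$ and $d_1\in D_1$ satisfy (7).

Define $P_1$ and $O_2$ symmetrically. Note that $O_i$ implies $P_i$, since two independent functionals are both negative at some vector.

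**Claim 5:** If both $P_2$ and $O_1$ fail, there is an obstruction.

*Proof of Claim 5:* Choose $\mu_1$ for which the two functionals are independent. Their common kernel has codimension 2 in $D_2$. The interaction rank of $u_2$ is at least 3, so this kernel contains a vector $d_2$ for which $u_2(\cdot,d_2)$ is nonzero on $D_1$.

Since $O_1$ fails, for some $\mu_2$ the vectors $d_1$ satisfying (7) form a nonempty open set. Choose one with $u_2(d_1,d_2)\ne0$, and change the sign of $d_2$ if necessary to make this number positive.

Finally, choose $e\in D_2$ with $u_2(\mu_1,e)=0$ and $u_1(\mu_1,e)=1$. Adding a small positive multiple of $e$ to $d_2$ gives (6). □

**Claim 6:** If $P_i$ holds, then $u_1-\lambda_iu_2$ does not depend on $x_i$, for some $\lambda_i\ne0$.

*Proof of Claim 6:* Take $i=2$. Let $A\mu=u_1(\mu,\cdot)$ and $B\mu=u_2(\mu,\cdot)$, as functionals on $D_2$. They are dependent for every positive vector $\mu$.

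Fix a positive $\mu$ with $B\mu\ne0$ and write $A\mu=\lambda B\mu$. Let $\nu$ be positive with $B\nu$ independent of $B\mu$. Dependence at $\nu$ and at $\mu+\nu$ forces $A\nu=\lambda B\nu$. Since $B$ has rank at least 2, such $\nu$ are dense among positive vectors. Hence $A=\lambda B$. The interaction rank of $u_1$ is positive, so $\lambda\ne0$. □

Suppose there is no obstruction for either order of the players. By Claim 5, at least one of $P_2,O_1$ holds, and at least one of $P_1,O_2$ holds.

If some $O_i$ holds, then so does $P_i$. Moreover $\lambda_i<0$, since otherwise a direction of player $i$ that lowers $u_2$ would also lower $u_1$. So the section is a transfer game.

Otherwise both $P_1$ and $P_2$ hold. Restricting to $D_1\times D_2$ gives $\lambda_1=\lambda_2$, so $u_1-\lambda_1u_2$ is constant. The section then has common interests or is a transfer game, according to the sign of $\lambda_1$.

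Each case contradicts the hypothesis. □

**Corollary 4.3** *In each of the following cases there is $\varepsilon>0$ such that no $\varepsilon$-learning equilibrium exists on $\Omega^0$, for any monitoring device.*

*(i) At least two players have at least four actions each, and the payoffs lie outside a certain closed set of measure zero.*

*(ii) The base game is a first-price auction with $n\ge2$ bidders, bids $\{1,\dots,m\}$ with $m\ge6$, fair tie-breaking, and any commonly known valuations.*

**Proof:** (i) Fix a $4\times4$ section. Its two interaction forms are $3\times3$ matrices, and the linear map from payoffs to this pair of matrices is onto. Outside a closed null set, both are invertible and they are not proportional. In a game with common interests or a transfer game they are proportional. Apply Theorem 4.2.

(ii) Fix the bids of bidders $3,\dots,n$ at 1, and restrict bidders 1 and 2 to $\{2,\dots,m\}$. Let $v$ be the valuation of bidder 1. The difference between columns $b$ and $b+1$ of his payoff matrix is

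$$\tfrac12\big[(v-b)e_b+(v-b-1)e_{b+1}\big],\qquad 2\le b\le m-1 .$$

A linear relation among these vectors, with coefficients $r_b$, gives $(v-b)(r_{b-1}+r_b)=0$ for $2\le b\le m$, where $r_1=r_m=0$. At most one factor $v-b$ vanishes, so working inward from both ends shows that all $r_b$ are zero.

The $m-2$ vectors are thus independent, and the interaction rank is at least $m-3\ge3$. The same holds for bidder 2.

If one bidder bids 2 and the other raises his bid from 3 to 4, only the latter's payoff changes. So for $\lambda\neq0$, the function $u_1+\lambda u_2$ depends on both bids. Theorem 4.2 applies. □

## 5 Scope and Applicability

Our results tell an organizer who supplies learning algorithms what he must assume. If the game has no feedback loop, he needs to assume nothing about costs or channels, and a simple algorithm will do. If it has a loop and costs are private as in Corollary 3.4, then threats, communication between stages and better monitoring of executed actions cannot help. Something in the model must change, for example by bounding the failures or verifying them.

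The negative results do depend on severe failures, or on large costs in Theorem 3.3. If all channels are nearly faultless and all costs are small, repeating a strict pure equilibrium of the base game is a learning equilibrium. We have not determined how severe the failures must be before existence breaks down, and the $\varepsilon$ obtained from our general proofs may be small. Our positive results concern long-run averages and come with no convergence rate. Finally, with known payoffs we have not classified the two-player games in which an interaction rank is below three, and for more than two players we have only the necessary condition of Theorem 4.2 and the sufficient condition of Theorem 3.1.
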